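\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\MM}{\mathfrak M}
\newcommand{\one}{\mathbf 1}
\newcommand{\jx}{\langle x\rangle}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Sharp Well-posedness Thresholds for Filtering Equations\\ with Superlinear Convex Gradient Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time nonlinear filtering rests on the robust Duncan--Mortensen--Zakai (DMZ) equation, the stochastic DMZ equation and the Kushner--Stratonovich equation. We ask when these equations determine the filter with no condition at infinity, that is, among all nonnegative solutions of bounded mass. Let the drift be $-\nabla\Phi$ up to terms of order less than $p-1$, where $\Phi$ is positive, convex and homogeneous of degree $p+1>2$. Let the sensor have a leading part $h_\infty$ that is homogeneous of degree $(p-1)/2$, and let $\gamma$ be the minimum of $|h_\infty(z)|$ over the nonzero solutions of $(p-1)\nabla\Phi(z)=z$. We prove that the three equations behave differently. The Kushner--Stratonovich equation is always well-posed. The stochastic DMZ equation has one solution if $\gamma^2>2$ and infinitely many if $\gamma^2<2$. For almost every observation path, the robust DMZ equation has one solution if $\gamma^2>8$ and infinitely many if $\gamma^2<8$. For radial $\Phi$, uniqueness also holds at both endpoints. Thus the drift $x-x^3$ with sensor $cx$ gives uniqueness exactly when $|c|\ge2$ and $|c|\ge4$, respectively. For explosive radial drifts, the Kushner--Stratonovich equation is solvable exactly when $\gamma^2\ge2$. Finally, for an arbitrary drift of growth order $p$, a regular sensor comparable to $|x|^q$ with $q>(p-1)/2$ makes all three equations well-posed, provided the prior has a stretched exponential moment.
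\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a signal $X$ in $\R^n$ and an observation $Y$ in $\R^m$ given by
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
dX_t&=f(X_t)\,dt+dV_t, & X_0&\sim\pi_0,\\
dY_t&=h(X_t)\,dt+dW_t, & Y_0&=0,
\end{aligned}\right.\qquad t\in[0,T].
\end{equation}
The functions $f,h$ are smooth, $V,W$ are standard Brownian motions, and $X_0,V,W$ are independent. We write $L=\frac12\Delta+f\cdot\nabla$ and $\jx=(1+|x|^2)^{1/2}$.

The conditional law $\pi_t$ of $X_t$ given the observations up to time $t$ is computed from one of three equations. The first is the Kushner--Stratonovich (K-S) equation
\begin{equation}\label{eq:ks}
d\pi_t(\varphi)=\pi_t(L\varphi)\,dt+[\pi_t(\varphi h)-\pi_t(\varphi)\pi_t(h)]\cdot[dY_t-\pi_t(h)\,dt],\qquad\varphi\in C_c^\infty(\R^n).
\end{equation}
The second is the stochastic DMZ equation for an unnormalized version of $\pi_t$,
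\begin{equation}\label{eq:dmz}
d\rho_t(\varphi)=\rho_t(L\varphi)\,dt+\rho_t(\varphi h)\cdot dY_t,\qquad\varphi\in C_c^\infty(\R^n).
\end{equation}
The third is the robust DMZ equation of Clark \cite{Clark} and Davis \cite{Davis}. For a fixed path $y$, it is the deterministic equation for $u_t=e^{-y_t\cdot h}\rho_t$:
\begin{equation}\label{eq:rdmz}
\partial_tu=e^{-y_t\cdot h}\big(L^*-\tfrac12|h|^2\big)\big(e^{y_t\cdot h}u\big).
\end{equation}

The theory for bounded coefficients can be found in \cite{BC}. Unbounded coefficients were treated by Baras, Blankenship and Hopkins \cite{BBH} and by Yau and Yau \cite{YY}. Recently Sun, Zhou and Yau \cite{SZY} treated all three equations together, for coefficients of growth order $p$, in Sobolev spaces with weight $\exp(2\eta\jx^{p+1})$. Their sufficient condition couples the drift with the sensor. It covers dissipative drifts, sensors with $|h|\gtrsim|x|^p$, and detectable linear systems. There are also uniqueness theorems for measure-valued solutions \cite{KO,BKK,XXY}, in which the equation for the total mass or a moment bound is part of the notion of solution.

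A decay rate or a mass equation acts as a boundary condition at infinity. The tradeoff between drift and sensor in \cite{SZY} therefore leads to a natural question: \emph{how informative must the sensor be for the equations to determine the filter with no such condition?} For $h=0$ and $n=1$ this is Feller's boundary classification \cite{Feller}. A superlinear inward drift lets mass enter from infinity, which destroys uniqueness. A superlinear outward drift lets mass escape, which destroys normalization. We know of no earlier sharp counterpart of this classification for the filtering equations.

In this paper we answer the question for drifts of the form $-\nabla\Phi+O(|x|^{p-1-\kappa})$, where $\kappa>0$ and $\Phi$ is positive, convex and homogeneous of degree $p+1>2$. The critical order of the sensor is $(p-1)/2$. If $h_\infty$ is the leading part of a sensor of this order, the answer depends on
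\begin{equation}\label{eq:gamma}
\gamma=\min_{z\in\mathcal P}|h_\infty(z)|,\qquad \mathcal P=\{z\ne0:\ (p-1)\nabla\Phi(z)=z\}.
\end{equation}
As in the Hautus test for linear detectability, the sensor is tested only on eigenvectors of the drift. Here the eigenvectors are nonlinear, and the size of the response matters. Theorems \ref{thm:robust}, \ref{thm:dmz} and \ref{thm:ks} give the number of nonnegative solutions of bounded mass:
\begin{center}
\begin{tabular}{l|ccc}
 & $\gamma^2<2$ & $2<\gamma^2<8$ & $\gamma^2>8$\\ \hline
K-S equation & one & one & one\\
stochastic DMZ equation & infinitely many & one & one\\
robust DMZ equation, a.e.\ path & infinitely many & infinitely many & one
\end{tabular}
\end{center}
For radial $\Phi$ we also prove uniqueness at the two endpoints. In the middle range the stochastic equation has a unique solution although its robust form has infinitely many on almost every path. The extra solutions anticipate the observations. Such a gap between pathwise and path-by-path uniqueness is known for SDEs with singular drift \cite{SW,Anz}. Here it occurs for a linear equation with polynomial coefficients.

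Two further results concern unstable signals. For the explosive drift $+\nabla\Phi$ with $\Phi$ radial, the K-S equation is solvable if and only if $\gamma^2\ge2$ (Theorem \ref{thm:ks}). For an arbitrary drift of growth order $p$, a sensor comparable to $|x|^q$, with the corresponding derivative bounds, gives well-posedness as soon as $q>(p-1)/2$ (Theorem \ref{thm:super}, which assumes a moment of the prior for the K-S equation). This is less than half the order used in \cite{SZY}. Our statements concern almost every path, whereas \cite{SZY} treats every continuous path.

The main tool is a weight that depends on the observation path, namely the likelihood of the future observations along the noise-free flow. We show that it solves the adjoint equation up to a bounded factor, so that uniqueness becomes a question about a log-correlated Gaussian field. The constant $2$ is the critical value of Kahane's multiplicative chaos \cite{Kahane}. It also appears in the problem of Davis and Monroe \cite{DM} on detecting a square-root drift started at a random time; see also \cite{Yaskov}. We borrow from that subject the first moment barrier, the truncated second moment in the form of \cite{Ber}, and a confinement argument in the spirit of \cite{Kesten}.

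The paper is organized as follows. Section \ref{sec:frame} defines solutions and constructs the weight. Section \ref{sec:robust} treats the robust DMZ equation, and Section \ref{sec:stoch} treats the other two equations. Section \ref{sec:ex} contains the result for arbitrary drifts and some examples, and Section \ref{sec:con} concludes.

\section{Solutions of bounded mass and the likelihood weight}\label{sec:frame}

\subsection{Solutions and the minimal solution}

The equations are posed under a reference measure $\Q$, with expectation $\E$, under which $Y$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. We write $\PP$ for the law of the model \eqref{eq:model} and $\zeta$ for the explosion time of $X$. If $\zeta=\infty$ a.s., the two laws of $Y$ are equivalent.

Let $\MM$ be the class of vaguely continuous families $(\rho_t)_{t\le T}$ of nonnegative measures on $\R^n$ with $\sup_t\rho_t(1)<\infty$. Given a continuous path $y$, call $\psi(t,x)$ \emph{admissible} if $e^{y_t\cdot h}\psi\in C^{1,2}$, and put
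\[
\D\psi=e^{-y_t\cdot h}\,\partial_t\big(e^{y_t\cdot h}\psi\big)+L\psi-\tfrac12|h|^2\psi .
\]
For admissible $\Psi>0$ and $g\in C^{1,2}$ we have
\begin{equation}\label{eq:product}
\D(\Psi g)=g\,\D\Psi+\Psi\,(\partial_tg+Lg+\nabla\log\Psi\cdot\nabla g).
\end{equation}

\begin{definition}
A solution of the robust DMZ equation for the path $y$ is a family $\rho\in\MM$ such that
\begin{equation}\label{eq:weak}
\rho_t(\psi_t)=\rho_0(\psi_0)+\int_0^t\rho_s(\D\psi)\,ds
\end{equation}
for all admissible $\psi$ of compact support. Equivalently, $e^{-y\cdot h}\rho$ solves \eqref{eq:rdmz} in distributions.

A solution of the stochastic DMZ equation is an adapted process with paths in $\MM$ that satisfies \eqref{eq:dmz}. A solution of the K-S equation is an adapted, probability-valued process with paths in $\MM$ that satisfies \eqref{eq:ks}, with $\pi_t(|h|)<\infty$ for a.e.\ $t$ and $\int_0^T|\pi_t(h)|^2dt<\infty$ a.s.

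An equation is \emph{well-posed} if it has exactly one solution with initial value $\pi_0$. For the robust equation this is required for Wiener-almost every $y$.
\end{definition}

For fixed $y$, let $\sigma^R$ solve the robust equation in the ball $B_R$, with zero boundary values and initial value $\pi_0|_{B_R}$. Let $\sigma$ be the increasing limit of $\sigma^R$. The following facts are standard.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item An adapted process with paths in $\MM$ solves \eqref{eq:dmz} if and only if it a.s.\ satisfies \eqref{eq:weak} with $y=Y$.
\item Every solution of \eqref{eq:weak} starting from $\pi_0$ dominates $\sigma$, and $\sigma$ is a solution if its mass is bounded. If $\Theta\ge0$ is admissible and $\D\Theta\le C\Theta$, then $\sigma_t(\Theta_t)\le e^{Ct}\pi_0(\Theta_0)$. The same holds for other initial times and finite initial measures.
\item Under $\Q$, $\sigma_t(1)$ is a positive right-continuous supermartingale, so $\sigma\in\MM$ a.s. Suppose that $\int_0^{T\wedge\zeta}|h(X_t)|dt<\infty$ $\PP$-a.s., and continue the observation by $dY=dW$ after $\zeta$. Then
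\begin{equation}\label{eq:bayes}
\E[F\sigma_\tau(\varphi)]=\E_\PP[F\varphi(X_\tau);\ \tau<\zeta]
\end{equation}
for $\varphi\ge0$, every stopping time $\tau\le T$ of the right-continuous canonical filtration of $Y$, and every functional $F\ge0$ of $Y$ that is measurable at time $\tau$.
\item Let $\rho^j$ have uniformly bounded mass, vanish at time $0$, and satisfy \eqref{eq:weak} for test functions supported in balls that exhaust $\R^n$ as $j\to\infty$. Then a subsequence converges vaguely, at every time, to a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand $e^{\mp Y_t\cdot h}$ in powers of $Y_t$ on the support of the test function and apply It\^o's product rule to each term.

For (ii), take $0\le\varphi\in C_c^\infty(B_R)$ and solve $\D\psi=0$ in $[0,t]\times B_R$ with zero boundary values and $\psi_t=\varphi$. Then $\sigma^R_t(\varphi)=\pi_0(\psi_0)$. If $\rho$ is a solution, $e^{-y\cdot h}\rho$ is classical at positive times by interior regularity. The maximum principle gives $\rho_t(\varphi)\ge\rho_\epsilon(\psi_\epsilon)$, which tends to $\pi_0(\psi_0)$ as $\epsilon\to0$. It also gives $\psi_0\le e^{Ct}\Theta_0$ when $\varphi\le\Theta_t$. Now let $R\to\infty$.

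For $\sigma^R$ and the signal killed on leaving $B_R$, (iii) is the Kallianpur--Striebel formula \cite{BC}. It passes to the limit, because an increasing limit of continuous nonnegative supermartingales is a right-continuous supermartingale.

Part (iv) follows from the Arzel\`a--Ascoli theorem, since for $\varphi\in C_c^\infty$ and large $j$ the maps $t\mapsto\rho^j_t(e^{-y_t\cdot h}\varphi)$ are uniformly Lipschitz.
\end{proof}

Both DMZ equations therefore always have the solution $\sigma$. Each is well-posed exactly when $0$ is its only solution with zero initial value. If $\rho\ne0$ is such a solution, then $\sigma+\lambda\rho$, $\lambda\ge0$, are infinitely many solutions starting from $\pi_0$.

We extend $Y$ to a two-sided Brownian motion by independent increments. By L\'evy's theorem, almost every path satisfies
\begin{equation}\label{eq:levy}
|y_t-y_s|\le C\varpi(|t-s|),\qquad\varpi(s)=\sqrt{s\log(2+1/s)},
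\end{equation}
on bounded intervals, and we consider only such paths. Constants in pathwise estimates may depend on $y$. We say that $g$ has \emph{order} $\nu$ if $|\nabla^ig|\le C\jx^{\nu-i}$ for $i=0,1,2$.

\begin{lemma}\label{lem:gauge}
Let $g$ have order $\nu$ and let $d>0$. There is a function $\Lambda(t,x)$ with $\Lambda+g\cdot y\in C^{1,2}$ such that, for every $\epsilon>0$ and $i=0,1,2$,
\[
|\nabla^i\Lambda|\le C\jx^{\nu-d/2-i+\epsilon},\qquad|\partial_t(\Lambda+g\cdot y)|\le C\jx^{\nu+d/2+\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $y^\delta$ be a smooth mollification of $y$ at scale $\delta\le1$. By \eqref{eq:levy}, $|(\delta\partial_\delta)^i(y^\delta_t-y_t)|+\delta|\partial_ty^\delta_t|\le C\varpi(\delta)$. Take $\Lambda=g(x)\cdot(y_t^{\delta(x)}-y_t)$ with $\delta(x)=\jx^{-d}$.
\end{proof}

\subsection{The likelihood weight}

Until the end of Section \ref{sec:stoch}, fix $p>1$ and put $q=(p-1)/2$. We assume the following for some $\kappa>0$, and we may take $\kappa<\min(1,q)$.
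\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $f(x)=-\nabla\Phi(x)+O(|x|^{p-1-\kappa})$ as $|x|\to\infty$. The function $\Phi$ is convex, positively homogeneous of degree $p+1$, and smooth and positive away from $0$.
\item Outside a ball, $h-h_\infty$ has order $q-\kappa$. The function $h_\infty$ is positively homogeneous of degree $q$ and smooth away from $0$. It may vanish.
\end{enumerate}
The set $\mathcal P$ in \eqref{eq:gamma} consists of rescaled critical points of $\Phi$ on the unit sphere, so it is nonempty and compact. Choose $z_*\in\mathcal P$ with $|h_\infty(z_*)|=\gamma$, and put
\[
f_0=-\nabla\Phi,\qquad x_*(t)=t^{-1/(p-1)}z_*,\qquad r(x)=(|z_*|/|x|)^{p-1}.
\]
Then $x_*$ solves $\dot x=f_0(x)$, arrives from infinity at time $0$, and satisfies $r(x_*(t))=t$. Let $\phi_s$ be the flow of $f_0$. By Euler's identity $f_0\cdot\nabla r$ lies between two positive constants, so
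\begin{equation}\label{eq:flow}
r(\phi_sx)\asymp r(x)+s.
\end{equation}
Fix a smooth $\omega$ with values in $[0,1]$, equal to $1$ on $(0,\frac12]$ and to $0$ on $[1,\infty)$. Put $h_0=\omega(r)h_\infty$ and $K(s,x)=h_0(\phi_sx)$. The kernel $K$ vanishes if $r(x)\ge1$ or if $s$ exceeds a constant $s_1$. Define
\begin{gather*}
M(t,x)=\int_0^\infty K(s,x)\cdot dy_{t+s}:=-\int_0^\infty\partial_sK(s,x)\cdot(y_{t+s}-y_t)\,ds,\\
I(x)=\int_0^\infty|K(s,x)|^2ds,\qquad G=M-\tfrac12I .
\end{gather*}

\begin{theorem}\label{thm:weight}
Assume \textup{(A1)} and \textup{(A2)}. Then $\nabla G$ is bounded on $[0,T]\times\R^n$, and there are admissible functions $\Psi_\pm$ with
\[
C^{-1}e^G\le\Psi_\pm\le Ce^G,\qquad|\nabla\log\Psi_\pm|\le C,\qquad\pm\D\Psi_\pm\ge c\jx^{p-1-\kappa/2}\Psi_\pm .
\]
\end{theorem}

\begin{proof}
Convexity makes the linearized flow a contraction, so $|\nabla\phi_s|\le1$. Duhamel's formula and \eqref{eq:flow} then give $|\nabla^2\phi_s|\le C\int_0^s|\phi_{s'}|^{p-2}ds'\le C|\phi_s|^{-1}$. We have $\partial_sK=(f_0\cdot\nabla h_0)\circ\phi_s$, and $f_0\cdot\nabla h_0$ has order $3q$. Hence, for $i=0,1,2$,
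\begin{equation}\label{eq:K}
|\nabla^iK|\le C(r+s)^{-\frac12+\frac i{p-1}},\qquad|\nabla^i\partial_sK|\le C(r+s)^{-\frac32+\frac i{p-1}} .
\end{equation}
Integrating over $s\le s_1$ and using \eqref{eq:levy}, we find that $\nabla G$ and $\nabla^2G$ are bounded.

The function $M+h_0\cdot y_t=-\int_0^\infty\partial_sK\cdot y_{t+s}\,ds$ is of class $C^{1,2}$. Its time derivative is $\int_0^\infty\partial_s^2K\cdot(y_{t+s}-y_t)\,ds$. Since $f_0\cdot\nabla K=\partial_sK$, this equals $-f_0\cdot\nabla M$, and similarly $f_0\cdot\nabla I=-|h_0|^2$. Therefore
\[
\partial_t(G+h_0\cdot y)+f_0\cdot\nabla G=\tfrac12|h_0|^2 .
\]
Apply Lemma \ref{lem:gauge} to $g=h-h_0$ with $d=2q$ and $\epsilon=\kappa/4$. The resulting $\Lambda$ is bounded, together with its first two space derivatives. The function $\Psi=e^{G+\Lambda}$ is admissible, and
\[
\frac{\D\Psi}{\Psi}=(f-f_0)\cdot\nabla G+\partial_t(\Lambda+g\cdot y)+f\cdot\nabla\Lambda-\frac{|h|^2-|h_0|^2}2+\frac{\Delta\Psi}{2\Psi}=O\big(\jx^{p-1-3\kappa/4}\big).
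\]
By (A1), $f\cdot\nabla\jx^{-\kappa/2}\ge c\jx^{p-1-\kappa/2}-C$, which dominates this error at infinity. By \eqref{eq:product}, the functions $\Psi_\pm=\Psi\exp\big(\pm(\jx^{-\kappa/2}+At)\big)$ have the required properties for large $A$.
\end{proof}

Define the shells $S_j=\{x:e^{-j}\le r(x)\le e^{1-j}\}$. Let $\chi_j$ be a fixed smooth nondecreasing function of $e^jr(x)$, equal to $0$ for $r\le e^{-j}$ and to $1$ for $r\ge e^{1-j}$.

\begin{corollary}\label{cor:flux}
Let $\rho\in\MM$ solve \eqref{eq:weak} with $\rho_0=0$. For every compactly supported $0\le\chi\in C^{1,2}$,
\begin{equation}\label{eq:flux}
\sup_{t\le T}\rho_t(e^G\chi)\le C\int_0^T\rho_t(e^G\mathcal E\chi)\,dt,\qquad\mathcal E\chi=|\partial_t\chi+f_0\cdot\nabla\chi|+\jx^{p-1}|\nabla\chi|+|\Delta\chi|.
\end{equation}
In particular, $\rho=0$ if $\liminf_jF_j=0$, where $F_j=e^j\int_0^T\rho_t(e^G\one_{S_j})\,dt$.
\end{corollary}

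\begin{proof}
Use $\Psi_-\chi$ in \eqref{eq:weak} and apply \eqref{eq:product}. For the last statement, note that $\mathcal E\chi_j\le Ce^j\one_{S_j}$ and $\chi_j\to1$.
\end{proof}

\subsection{Gaussian estimates for the weight}

The gradient structure has two consequences. Trajectories spend most of their logarithmic time near $\mathcal P$, and the supremum of $M$ over a shell is almost as small as a single Gaussian variable.

\begin{lemma}\label{lem:gauss}
Assume \textup{(A1)}, \textup{(A2)} and $\gamma>0$. Then $\inf_{S_j}I\ge(\gamma^2-o(1))j$. For large $j$, the variables $N_j(t)=\sup_{x\in S_j}M(t,x)/\sqrt{I(x)}$ satisfy
\begin{equation}\label{eq:N}
\E e^{\lambda N_j(t)}\le e^{C\lambda j^{1/4}+\lambda^2/2}\quad(\lambda\ge0),\qquad\limsup_{j\to\infty}\ \sup_{t\le T}\frac{N_j(t)}{\sqrt{2j}}\le1\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
For $x\in S_j$ put $\tau=\log(e^{-j}+s)\in[-j,\log(1+s_1)]$ and $z(\tau)=e^{\tau/(p-1)}\phi_sx$. By \eqref{eq:flow}, $z$ stays in a fixed compact annulus. It solves the gradient equation $z'=z/(p-1)-\nabla\Phi(z)$, so $\int|z'|^2d\tau\le C$. On the annulus, $|z'|$ is bounded below outside any neighborhood of $\mathcal P$. The time spent outside that neighborhood is therefore bounded uniformly in $j$ and $x$.

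Put $g_x(\tau)=e^{\tau/2}K(s,x)=\omega(r(\phi_sx))\,h_\infty(z(\tau))$. The factor $\omega$ equals $1$ outside an interval of bounded length, on which its derivative is bounded. Hence $|g_x|\le C$, $\int|g_x'|^2d\tau\le C$, and $I(x)=\int|g_x|^2d\tau\ge(\gamma^2-o(1))j$.

We have $M(t,x)=\int g_x\cdot dB$, where $dB_\tau=e^{-\tau/2}dY_{t+s}$ defines a Brownian motion that does not depend on $x$. The coefficients $\hat g_l$ of $g_x$ in the cosine basis satisfy $\sum_l(j^{-1}+l^2j^{-2})|\hat g_l|^2\le C$. By Cauchy--Schwarz,
\[
\E\sup_{x\in S_j}|M(t,x)|\le C\Big(\sum_{l\ge0}\frac{j^2}{j+l^2}\Big)^{1/2}\le Cj^{3/4}.
\]
Thus $\E N_j(t)\le Cj^{1/4}$. A supremum $N$ of jointly Gaussian standard variables satisfies $\E e^{\lambda(N-\E N)}\le e^{\lambda^2/2}$ \cite[Ch.~5]{BLM}, which proves the first bound.

By \eqref{eq:K}, $|M(t,x)-M(t',x)|\le Ce^{j/2}\varpi(|t-t'|)$ on $S_j$. This is bounded when $|t-t'|\le e^{-j}/j$. A union bound over $O(je^j)$ times and the Borel--Cantelli lemma prove the second bound.
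\end{proof}

Put $k(r)=\omega(r)r^{-1/2}$ and
\[
v(r)=\int_r^\infty k(s)^2ds,\qquad\Gamma(t,r)=\int_0^\infty k(r+s)\,dy_{t+s},\qquad\check\Gamma(t,r)=\int_0^tk(r+t-s)\,dy_s,
\]
where the last two integrals are defined by parts. For $r\le1$ we have $v(r)=\log(1/r)+O(1)$. Along $x_*$,
\begin{equation}\label{eq:Gstar}
G(t,x_*(r))=h_\infty(z_*)\cdot\Gamma(t,r)-\tfrac12\gamma^2v(r).
\end{equation}
If $\Phi$ is radial, we use the coordinates $r=r(x)$ and $\theta=x/|x|$. Then $f_0\cdot\nabla=\partial_r$, and with $\xi(\theta)=h_\infty(|z_*|\theta)$,
\begin{equation}\label{eq:Grad}
G(t,r,\theta)=\xi(\theta)\cdot\Gamma(t,r)-\tfrac12|\xi(\theta)|^2v(r),\qquad\gamma=\min_\theta|\xi(\theta)|.
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $b_J(r)=\sqrt2\,v(r)+(m+6)\log(2+v(r))+J$. Almost surely the following hold.
\begin{enumerate}
\item There is $J<\infty$ such that, for all $r\le1$, we have $|\Gamma(t,r)|\le b_J(r)$ for $|t|\le T+2$ and $|\check\Gamma(t,r)|\le b_J(r)$ for $0\le t\le T$.
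\item Let $\Phi$ be radial, $|t|\le T+2$ and $r\asymp e^{-j}$. Then $G$ changes by $O(1)$ when $t$ and $r$ change by $O(e^{-j}j^{-2})$ and $\theta$ changes by $O(j^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\asymp e^{-j}$, \eqref{eq:levy} gives $|r\partial_r\Gamma|\le C\sqrt j$ and $|\Gamma(t,r)-\Gamma(t',r)|\le Cr^{-1/2}\varpi(|t-t'|)$. So $\Gamma$ changes by $O(1)$ on the cells of a grid of mesh $e^{-j}j^{-2}$, which has $O(e^jj^4)$ points at this scale. At each grid point $\Gamma$ is Gaussian with covariance $v(r)$ times the identity, so
\[
\Q(|\Gamma|>b_0(r))\le Ce^{-j}j^{m/2-\sqrt2(m+6)}.
\]
The Borel--Cantelli lemma gives (i) for $\Gamma$. The same proof applies to $\check\Gamma$, with the path set to $0$ at negative times, since its variance is at most $v(r)$. Part (ii) follows from these bounds and $|\Gamma|\le Cj$.
\end{proof}

\section{Well-posedness of the robust DMZ equation}\label{sec:robust}

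\begin{theorem}\label{thm:robust}
Assume \textup{(A1)} and \textup{(A2)}, and let $\pi_0$ be any probability measure.
\begin{enumerate}
\item If $\gamma^2>8$, or if $\gamma^2=8$ and $\Phi$ is radial, the robust DMZ equation has exactly one solution in $\MM$ for almost every path.
\item If $\gamma^2<8$, it has infinitely many solutions in $\MM$ for almost every path.
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1 and 2, $\rho\in\MM$ is a solution with $\rho_0=0$. The null sets of paths that we discard do not depend on $\rho$.

\emph{Step 1: uniqueness for $\gamma^2>8$.} Fix $\beta\in(\sqrt8,\gamma)$. By Lemma \ref{lem:gauss}, for large $j$ we have $\sup_tN_j(t)\le\beta\sqrt j/2$ and $\sqrt I\ge\beta\sqrt j$ on $S_j$. The function $a\mapsto aN_j-a^2/2$ decreases for $a\ge N_j$. Hence, on $S_j$,
\[
G\le\bar G_j(t):=\beta\sqrt j\,N_j(t)-\tfrac12\beta^2j\le0 .
\]
The mass of $\rho$ is bounded, so $F_j\le Ce^j\int_0^Te^{\bar G_j/2}dt$. By \eqref{eq:N},
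\[
\E\Big[e^j\int_0^Te^{\bar G_j/2}dt\Big]\le T\exp\big((1-\beta^2/8)j+Cj^{3/4}\big),
\]
which is summable. Thus $F_j\to0$, and $\rho=0$ by Corollary \ref{cor:flux}.

\emph{Step 2: uniqueness for $\gamma^2=8$ and radial $\Phi$.} We cut off each trajectory at a scale where its weight is small. Since $|\xi|\ge\sqrt8$, Lemma \ref{lem:barrier}(i) and \eqref{eq:Grad} give $G\le C\log j$ on $S_j$ for $j\ge2$. Also $\E e^{G/2}=e^{-|\xi|^2v/8}\le Ce^{-j}$ there. By Lemma \ref{lem:barrier}(ii), $\sup_{S_j}e^{G/2}$ is at most a constant times a sum over a deterministic net of $O(j^{2n})$ points. Markov's inequality and the Borel--Cantelli lemma give
\begin{equation}\label{eq:half}
e^j\int_0^T\sup_{S_j}e^{G/2}\,dt\le Cj^{2n+2},\qquad\text{and hence}\qquad F_j\le Cj^C .
\end{equation}

Label the trajectories of $f_0$ by their direction $\theta$ and their entrance time $s=t-r$. Put $G_j(s,\theta)=G(s+e^{-j},e^{-j},\theta)$ and $D=4n+12$. We claim that a.s., for all large integers $\ell$, the sets
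\[
E_j=\{(s,\theta)\in[-1,T]\times S^{n-1}:\ G_j(s,\theta)\le-D\log\ell\},\qquad\ell\le j\le2\ell,
\]
cover $[-1,T]\times S^{n-1}$.

Take a deterministic net with mesh $e^{-2\ell}\ell^{-2}$ in $s$ and $\ell^{-2}$ in $\theta$. It has $O(e^{2\ell}\ell^{2n})$ points. If the sets fail to cover and $\ell$ is large, then by Lemma \ref{lem:barrier}(ii) and the upper bound on $G$, the event
\[
\mathcal A=\{|G_j|\le\log^2\ell\ \text{ for all }\ell\le j\le2\ell\}
\]
occurs at some net point. For a fixed point, let $\Q'$ have density proportional to $e^{G_{2\ell}/2}$. Under $\Q'$ the increments $G_{j+1}-G_j$, $\ell\le j<2\ell$, are independent centered Gaussians of variance $|\xi|^2\ge8$. Splitting them into blocks of length about $\log^4\ell$ gives $\Q'(\mathcal A)\le Ce^{-c\ell/\log^4\ell}$. Therefore
\[
\Q(\mathcal A)\le e^{\frac12\log^2\ell}\,\E[e^{G_{2\ell}/2}]\,\Q'(\mathcal A)\le C\exp\big(-2\ell+\tfrac12\log^2\ell-c\ell/\log^4\ell\big).
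\]
The sum over the net and over $\ell$ is finite, which proves the claim.

Choose smooth functions $\eta_j(s,\theta)\in[0,1]$ that equal $1$ on $E_j$ and vanish outside its neighborhood of size $e^{-j}\ell^{-2}$ in $s$ and $\ell^{-2}$ in $\theta$. Choose smooth $\alpha_j(r)\in[0,1]$ equal to $1$ for $r\le e^{-j}$ and to $0$ for $r\ge e^{-j}(1+\ell^{-2})$. By mollification we can arrange that derivatives of order $i\le2$ in the variables $(e^js,e^jr,\theta)$ are $O(\ell^{2i})$. Put
\[
\chi(t,x)=\prod_{j=\ell}^{2\ell}\big(1-\alpha_j(r)\,\eta_j(t-r,\theta)\big).
\]
Then $\chi=1$ for $r\ge2e^{-\ell}$, and the claim gives $\chi=0$ for $r\le e^{-2\ell}$. The operator $\partial_t+\partial_r$ annihilates $\eta_j(t-r,\theta)$, and $|\nabla^i\chi|\le C\ell^C|x|^{-i}$ for $i=1,2$. Consequently
\[
\mathcal E\chi\le C\sum_{j=\ell}^{2\ell}e^j\one_{S_j}\Big(\ell^2\,\one_{\{\alpha_j'\eta_j\ne0\}}+\ell^Ce^{-\ell/(p-1)}\Big).
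\]
Where $\alpha_j'\eta_j\ne0$, Lemma \ref{lem:barrier}(ii) gives $e^G\le C\ell^{-D/2}e^{G/2}$. By \eqref{eq:flux} and \eqref{eq:half},
\[
\sup_t\rho_t(e^G\chi)\le C\ell^{\,2n+5-D/2}+C\ell^Ce^{-\ell/(p-1)} .
\]
The right side tends to $0$ and $\chi\to1$ as $\ell\to\infty$. Hence $\rho=0$.

\emph{Step 3: non-uniqueness for $\gamma^2<8$.} Choose $\lambda>\frac12$ with $\lambda^2\gamma^2<2$. By Corollary \ref{cor:thick}, almost every path has a time $s_0\in(0,T)$ at which $\Gamma(s_0+r,r)/v(r)\to\lambda h_\infty(z_*)$ as $r\to0$. By \eqref{eq:Gstar}, $G(t,x_*(t-s_0))$ is bounded below for $t\in(s_0,T]$. We construct a solution that enters from infinity at time $s_0$.

For $t>s_0$ put
\[
\Xi(t,x)=\exp\big(A\langle x-x_*(t-s_0)\rangle\big),\qquad A=1+\sup|\nabla G| .
\]
Then $e^G\Xi\ge c>0$. Convexity of $\Phi$ gives $(x-x')\cdot(f_0(x)-f_0(x'))\le0$, and so $\partial_t\Xi+f_0\cdot\nabla\Xi\le0$. By \eqref{eq:product}, (A1) and Theorem \ref{thm:weight},
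\[
\D(\Psi_-\Xi)\le\big(C\jx^{p-1-\kappa}-c\jx^{p-1-\kappa/2}\big)\Psi_-\Xi\le C\Psi_-\Xi .
\]
Let $t_j=s_0+e^{-j}$ and $x_j=x_*(e^{-j})$. Let $\rho^j$ be the minimal solution started at time $t_j$ from $e^{-G(t_j,x_j)}\delta_{x_j}$, extended by $0$ to earlier times. Lemma \ref{lem:basic}(ii) gives
\begin{equation}\label{eq:tube}
c\,\rho^j_t(1)\le\rho^j_t(e^G\Xi)\le C,\qquad t_j\le t\le T,
\end{equation}
uniformly in $j$. By Lemma \ref{lem:basic}(iv), a subsequence converges to a solution $\rho\in\MM$ with $\rho_0=0$.

To see that $\rho\ne0$, test $\rho^j$ on $[t_j,T]$ with $\Psi_+\chi_i$, where $i>j$:
\[
C\rho^j_T(e^G)\ge c-Ce^i\int_{t_j}^T\rho^j_t(e^G\one_{S_i})\,dt .
\]
For fixed $j$, the function $\Xi$ grows exponentially in $|x|$, uniformly on $[t_j,T]$. By \eqref{eq:tube} the last term therefore vanishes as $i\to\infty$, and $\rho^j_T(e^G)$ is bounded below uniformly in $j$. Again by \eqref{eq:tube}, the measures $e^G\rho^j_T$ are tight. Hence $\rho_T\ne0$.
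\end{proof}

\section{The stochastic DMZ equation and the Kushner--Stratonovich equation}\label{sec:stoch}

\subsection{The threshold for adapted solutions}

The time $s_0$ in the last proof was chosen by looking at the future of the path. An adapted solution cannot do this, and its threshold is lower.

\begin{theorem}\label{thm:dmz}
Assume \textup{(A1)} and \textup{(A2)}, and let $\pi_0$ be any probability measure.
\begin{enumerate}
\item If $\gamma^2>2$, or if $\gamma^2=2$ and $\Phi$ is radial, the stochastic DMZ equation is well-posed.
\item If $\gamma^2<2$, it has infinitely many solutions adapted to the filtration of $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho$ be a solution with $\rho_0=0$, and put $\tau=T\wedge\inf\{t:\rho_t(1)>R\}$. The mass is lower semicontinuous in $t$, so it is at most $R$ on $[0,\tau]$. Let $\varphi_j$ be a fixed smooth nondecreasing function of $e^jr(x)$ that vanishes near $0$, equals $1$ on $[3,\infty)$, and has positive derivative on $[1,e]$. For large $j$, (A1) gives $L\varphi_j\ge ce^j\one_{S_j}-C$. Taking expectations in \eqref{eq:dmz} at time $\tau$, we get
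\begin{equation}\label{eq:meanflux}
e^j\,\E\int_0^\tau\rho_t(S_j)\,dt\le C_R .
\end{equation}

For $x\in S_j$ we now define events $\mathcal B_j(t,x)$, determined by the increments of $Y$ after time $t$, such that
\[
\epsilon_j:=\sup_{t\le T,\ x\in S_j}\E\big[e^{G(t,x)};\ \mathcal B_j(t,x)\big]\longrightarrow0 .
\]

If $\gamma^2>2$, fix $\beta\in(\sqrt2,\gamma)$ and let $\mathcal B_j(t,x)=\{M(t,x)\le\beta\sqrt{jI(x)}\}$. Under $e^G\Q$ the variable $M$ is Gaussian with mean and variance $I$. Thus $\epsilon_j\to0$ by Lemma \ref{lem:gauss}. The same lemma shows that a.s., for all large $j$, these events hold for all $t$ and $x$.

If $\gamma^2=2$ and $\Phi$ is radial, fix $J$, write $r=r(x)$, and let
\[
\mathcal B_j(t,x)=\big\{|\Gamma(t+r'-r,r')|\le b_J(r')\ \text{ for all }r'\in[r,1]\big\}.
\]
In the time variable $v(r')$, the process $\Gamma(t+r'-r,r')$ is a Brownian motion. Under $e^G\Q$ it has drift $\xi(\theta)$, whose length is at least $\sqrt2$. Projecting on this direction, we bound $\epsilon_j$ by the probability that a scalar Brownian motion $B_v$ stays below $(m+6)\log(2+v)+J$ for all $v\le j-C$. This tends to $0$ by the law of the iterated logarithm. By Lemma \ref{lem:barrier}(i), all these events hold simultaneously with probability tending to $1$ as $J\to\infty$.

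In both cases $e^G\one_{\mathcal B_j}$ is independent of $\mathcal F_t$. By \eqref{eq:meanflux},
\[
\E\Big[e^j\int_0^\tau\!\!\int_{S_j}e^{G(t,x)}\one_{\mathcal B_j(t,x)}\,\rho_t(dx)\,dt\Big]\le C_R\,\epsilon_j\longrightarrow0 .
\]
Since $R$ and $J$ are arbitrary, $F_j\to0$ in probability. Lemma \ref{lem:basic}(i) and Corollary \ref{cor:flux} give $\rho=0$.

(ii) We inject mass at a constant rate at $x_j=x_*(e^{-j})$ and let $j\to\infty$. Let $X$ start at $x_j$, and choose $C_1$ so that $\mathcal A=\{|V_t|\le C_1t^{1/3}\text{ for all }t\le T\}$ has probability at least $\frac12$. On $\mathcal A$, the path $\bar X=X-V$ satisfies $\bar X\cdot\dot{\bar X}\le-c|\bar X|^{p+1}+C$. Hence $\langle X_t\rangle\le C(e^{-j}+t)^{-1/(p-1)}$. By convexity,
\[
\frac d{dt}\big|\bar X_t-x_*(e^{-j}+t)\big|\le|f(X_t)-f_0(\bar X_t)|\le C\langle X_t\rangle^{p-1}t^{1/3}+C\langle X_t\rangle^{p-1-\kappa}.
\]
The integral of the right side is bounded uniformly in $j$. Fix $\beta\in(\gamma,\sqrt2)$. By (A2), there is a constant $A$ independent of $j$ such that, on $\mathcal A$,
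\begin{equation}\label{eq:shadow}
|X_t-x_*(e^{-j}+t)|\le A,\qquad|h(X_t)|^2\le\beta^2/t+A,\qquad0<t\le T .
\end{equation}

Let $\sigma^{j,s}$ be the Dirichlet solution in the ball of radius $|x_j|+A+1$, started at time $s$ from $\delta_{x_j}$. Put $\rho^j_t=\int_0^{t\wedge(T/2)}\sigma^{j,s}_t\,ds$. This process is adapted, and it satisfies \eqref{eq:weak} for test functions supported in $B_{|x_j|}$. Moreover, $\rho^j_t(1)+(T/2-t)^+$ is a nonnegative supermartingale.

By \eqref{eq:shadow}, there is a function $0\le\varphi_0\in C_c(\R^n)$, independent of $j$, with $\varphi_0(X_{T-s})=1$ on $\mathcal A$ for all $s\le T/2$. In the notation of the Appendix, the Kallianpur--Striebel formula gives
\[
\rho^j_T(\varphi_0)\ge\int_0^{T/2}\E_V[Z(H^s);\mathcal A]\,ds,\qquad H^s(t)=h(X_{t-s})\one_{\{t>s\}},
\]
where $\E_V$ averages over the signal only. By \eqref{eq:shadow} and Lemma \ref{lem:hide}(i), there are variables $U_j$ with
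\[
0\le U_j\le\rho^j_T(\varphi_0),\qquad\E U_j\ge c>0,\qquad\E U_j^2\le C .
\]

Any sequence of nonnegative random variables admits forward convex combinations that converge a.s.\ in $[0,\infty]$ \cite[Lemma A1.1]{DS}. By a diagonal argument, choose $\bar\rho^j\in\operatorname{conv}(\rho^j,\rho^{j+1},\dots)$ so that $\bar\rho^j_t(\varphi)$ converges a.s.\ for all rational $t/T$ and all $\varphi$ in a countable measure-determining subset of $C_c^+(\R^n)$ containing $\varphi_0$.

Doob's inequality gives $\Q(\sup_t\bar\rho^j_t(1)>\lambda)\le T/\lambda$. By Fatou's lemma, $\liminf_j\sup_t\bar\rho^j_t(1)<\infty$ a.s. Lemma \ref{lem:basic}(iv) now yields, along a subsequence depending on the path, a solution $\rho\in\MM$ of \eqref{eq:weak} with $\rho_0=0$. At the chosen times $\rho$ is determined by the a.s.\ limits above, so it is adapted. By Lemma \ref{lem:basic}(i) it solves \eqref{eq:dmz}. The corresponding convex combinations $\bar U_j$ are bounded in $L^2$, and so
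\[
\E\rho_T(\varphi_0)\ge\E\limsup_j\bar U_j\ge\limsup_j\E\bar U_j\ge c .
\]
Thus $\rho\ne0$.
\end{proof}

\subsection{The Kushner--Stratonovich equation}

Normalization excludes the extra solutions constructed above. What remains to be decided is whether the minimal solution satisfies the mass equation
\begin{equation}\label{eq:mass}
\sigma_t(1)=1+\int_0^t\sigma_s(h)\cdot dY_s .
\end{equation}

\begin{lemma}\label{lem:ks}
Let $f$ and $h$ be any smooth functions.
\begin{enumerate}
\item If $\pi$ solves the K-S equation, then $N\pi$ solves the stochastic DMZ equation, where $N$ is the stochastic exponential of $\int\pi_s(h)\cdot dY_s$.
\item If \eqref{eq:mass} holds, then $\sigma/\sigma(1)$ is the unique solution of the K-S equation.
\item Suppose that $\E_\PP\int_0^{T\wedge\zeta}|h(X_t)|dt<\infty$, and that there are stopping times $\tau_J\le T$ of $Y$ with $\Q(\tau_J<T)\to0$ and $\PP(\tau_J<\zeta)=1$. Then \eqref{eq:mass} holds.
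\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) and existence in (ii) follow from It\^o's formula. If $\pi$ is any solution, then $N\pi\ge\sigma$. The difference of the masses is a nonnegative local martingale starting at $0$, so $N\pi=\sigma$.

In (iii), \eqref{eq:bayes} gives $\E\sigma_{\tau_J}(1)=1$. Up to time $\tau_J$ the supermartingale $\sigma(1)$ is therefore a martingale, of the form $1+\int\beta_s\cdot dY_s$. For every stopping time $\tau\le\tau_J$ up to which $Y$ is bounded,
\[
\E[\sigma_\tau(1)Y_\tau]=\E_\PP Y_\tau=\E_\PP\int_0^\tau h(X_s)\,ds=\E\int_0^\tau\sigma_s(h)\,ds .
\]
Thus $\sigma(1)Y-\int\sigma_s(h)\,ds$ is a local martingale up to $\tau_J$, which identifies $\beta$ with $\sigma(h)$.
\end{proof}

\begin{theorem}\label{thm:ks}
Assume \textup{(A2)}, and let $\pi_0$ be any probability measure.
\begin{enumerate}
\item Under \textup{(A1)}, the K-S equation is well-posed for every value of $\gamma$.
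\item Suppose instead that $f=+\nabla\Phi+O(|x|^{p-1-\kappa})$, with $\Phi$ as in \textup{(A1)} and radial. Then both DMZ equations are well-posed. The K-S equation is well-posed if $\gamma^2\ge2$ and has no solution if $\gamma^2<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In either case, one of the bounded functions $w=\pm\jx^{-\kappa}$ satisfies $Lw\ge c\jx^{2q-\kappa}-C$. Since $\kappa<q$, It\^o's formula gives $\E_\PP\int_0^{T\wedge\zeta}|h(X_t)|dt<\infty$. In case (i) the signal does not explode, and Lemma \ref{lem:ks} applies with $\tau_J=T$.

In case (ii), take $\Lambda$ from Lemma \ref{lem:gauge} with $g=h$ and $d=2q$, and put $\Theta=e^{\Lambda-\jx}$. Then $\D\Theta\le(C\jx^{p-1/2}-c\jx^p)\Theta$, so that
\begin{equation}\label{eq:Theta}
\D\Theta\le C\Theta,\qquad(1+|f|)\Theta+|\nabla\Theta|\le C .
\end{equation}
Let $\rho\in\MM$ be a solution with $\rho_0=0$. Test it with $\Theta\chi(x/R)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near $0$. Letting $R\to\infty$ gives $\rho_t(\Theta)\le C\int_0^t\rho_s(\Theta)\,ds$. Hence $\rho=0$, and both DMZ equations are well-posed.

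We next describe the explosion. When $\bar X=X-V$ is large, it satisfies $\dot{\bar X}=\nabla\Phi(\bar X)+O(|\bar X|^{p-1})$, with constants depending only on a bound for $V$. In the coordinates $(r,\theta)$ this reads
\[
\dot r=-1+O(r^{1/(p-1)}),\qquad|\dot\theta|\le Cr^{-1+1/(p-1)} .
\]
On $\{\zeta\le T\}$ the direction therefore has a limit $\theta_*$, and
\begin{equation}\label{eq:blow}
h(X_t)=(\zeta-t)^{-1/2}\Big(\xi(\theta_*)+O\big((\zeta-t)^{\kappa/(p-1)}\big)\Big).
\end{equation}
With positive probability the signal lies in any given open ball at time $T/2$, and the later increments of $V$ are bounded by $1$. Taking the ball far from the origin, we see that $\{\zeta\le T,\ \theta_*\in O\}$ has positive probability for every nonempty open set $O$ of directions.

Let $\gamma^2\ge2$ and put $\tau_J=T\wedge\inf\{t:|\check\Gamma(t,r)|>b_J(r)\text{ for some }r\le1\}$. By Lemma \ref{lem:barrier}(i), $\Q(\tau_J<T)\to0$. Given a signal path with $\zeta\le T$, \eqref{eq:blow} gives
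\[
\check\Gamma(\zeta-r,r)=\xi(\theta_*)v(r)+B_{v(r)-v(\zeta)}+O(1)
\]
for a Brownian motion $B$ under $\PP$. Since $|\xi(\theta_*)|\ge\sqrt2$, the law of the iterated logarithm shows that $\tau_J<\zeta$ a.s. Lemma \ref{lem:ks} gives well-posedness.

Let $\gamma^2<2$ and suppose that the K-S equation has a solution. By Lemma \ref{lem:ks}(i) and uniqueness for \eqref{eq:dmz}, $\sigma(1)$ is a continuous local martingale. For $\tau_J=T\wedge\inf\{t:\sigma_t(1)>J\}$, \eqref{eq:bayes} gives $\PP(\tau_J<\zeta)=1$. On $\{\zeta\le T\}$ the observation thus lies $\PP$-a.s.\ in the Wiener null set $\bigcap_J\{\tau_J<T\}$.

On the other hand, $\PP_x(\zeta\le t)$ solves $\partial_tw=Lw$ and is smooth for $t>0$, so $\zeta$ has a density on $(0,T]$. Fix $\beta\in(\gamma,\sqrt2)$. By \eqref{eq:blow}, for large $A$ the following hold together with positive probability: $\zeta\le T$, the density at $\zeta$ is at most $A$, and $|h(X_t)|^2\le\beta^2/(\zeta-t)+A$ for all $t<\zeta$. By Lemma \ref{lem:hide}(ii), the law of $Y$ on this event is not singular. This is a contradiction.
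\end{proof}

\section{A sufficient condition for arbitrary drifts, and examples}\label{sec:ex}

Above the critical order, a sensor that is large in every direction requires no structure of the drift.

\begin{theorem}\label{thm:super}
Let $p\ge1$ and $q>(p-1)/2$. Suppose that $|f|\le C\jx^p$, that $h$ has order $q$, and that $|h(x)|\ge c|x|^q$ for large $|x|$. Then both DMZ equations are well-posed for every $\pi_0$.

Suppose in addition that $\pi_0(e^{2\jx^b})<\infty$ for some $0<b<\min(2q-p+1,\,q+1)$. Then $\sup_{t\le T}\sigma_t(e^{\jx^b/2})<\infty$ a.s., and the K-S equation is well-posed.
\end{theorem}

\begin{proof}
Fix $b$ in the stated range and $0<\epsilon<\min(b/3,q/2)$. Take $\Lambda$ from Lemma \ref{lem:gauge} with $g=h$ and $d=2q-4\epsilon$, so that $|\nabla^i\Lambda|\le C\jx^{3\epsilon-i}$. The functions $\Theta_\pm=\exp(\Lambda\pm\jx^b)$ are admissible, and
\[
\frac{\D\Theta_\pm}{\Theta_\pm}\le C\big(\jx^{2q-\epsilon}+\jx^{p-1+b}+\jx^{2b-2}\big)-\tfrac12|h|^2\le C .
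\]
The function $\Theta_-$ satisfies \eqref{eq:Theta}, which gives uniqueness as before. Lemma \ref{lem:basic}(ii) with $\Theta_+$ gives the moment bound. This bound allows us to pass from cutoff functions to $\varphi=1$ in \eqref{eq:dmz}. So \eqref{eq:mass} holds and Lemma \ref{lem:ks}(ii) applies.
\end{proof}

By Theorems \ref{thm:robust}, \ref{thm:dmz} and \ref{thm:ks}, when $p>1$ the condition $q>(p-1)/2$ cannot be relaxed to $q\ge(p-1)/2$ for any of the three equations.

\begin{example}[Scalar polynomial systems]
Let $f=-ax^p+\cdots$ be a polynomial of odd degree $p\ge3$, and let $h=cx^d+\cdots$ be a polynomial of degree $d$. If $d>(p-1)/2$, Theorem \ref{thm:super} applies. Otherwise, translate $x$ to remove the term of degree $p-1$ from $f$. The radial results then apply with
\[
\gamma^2=\frac{c^2}{|a|(p-1)}\quad\text{if }d=\frac{p-1}2,\qquad\gamma=0\quad\text{if }d<\frac{p-1}2 .
\]
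For the double-well drift $f=x-x^3$ with $h=cx$, the stochastic DMZ equation is well-posed if and only if $|c|\ge2$. The robust equation is well-posed if and only if $|c|\ge4$. For $f=x^3$ with $h=cx$, the K-S equation is solvable if and only if $|c|\ge2$.
\end{example}

\begin{example}[Coupled double wells with partial observation]
Let $f_i(x)=-x_i^3+(Ax)_i$ and $h(x)=Hx$, for arbitrary matrices $A$ and $H$. This includes spatial discretizations of the stochastic Allen--Cahn equation. Here $\Phi=\frac14\sum_ix_i^4$ and
\[
\gamma^2=\tfrac12\min\big\{|He|^2:\ e\in\{-1,0,1\}^n,\ e\ne0\big\}.
\]
The single sensor $h=c\sum_i2^{i-1}x_i$ vanishes on a hyperplane, yet it has $\gamma^2=c^2/2$. In every dimension it gives uniqueness for the stochastic equation when $|c|>2$ and for the robust equation when $|c|>4$. The sensor $h=c\sum_ix_i$ has $\gamma=0$ when $n\ge2$, so both equations have infinitely many solutions at every gain.
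\end{example}

The extra solutions in these examples violate the mass equation and lie outside the weighted spaces of \cite{SZY}. They do not contradict the earlier uniqueness theorems. They show where a condition at infinity is needed.

\section{Conclusion}\label{sec:con}

Under (A1) and (A2), the three filtering equations are not equivalent in the class of nonnegative solutions of bounded mass. The response of the sensor on the nonlinear eigenvectors of the drift decides uniqueness. The threshold is $\gamma^2=2$ for the stochastic DMZ equation and $\gamma^2=8$ for the robust one.

We have settled the endpoints only for radial potentials, and we have not considered signed solutions. Convexity was used to bound the derivatives of the weight and to control the signal noise, and the gradient structure was used in Lemma \ref{lem:gauss}. It would be interesting to know how the thresholds change when the flow at infinity is chaotic.

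\appendix
\section{Signals hidden in white noise}

The following lemma is a version of the subcritical estimate for multiplicative chaos \cite{Kahane,DM} that allows signals of random shape. The truncation follows \cite{Ber}. For an interval $E\subset[0,T]$, write
\[
Z_E(H)=\exp\Big(\int_EH\cdot dY-\frac12\int_E|H|^2dt\Big),\qquad Z=Z_{[0,T]} .
\]
Intervals below are intersected with $[0,T]$.

\begin{lemma}\label{lem:hide}
Let $\beta^2<2$. Let $\mu$ be a nonzero measure, of total mass $|\mu|$, on pairs $(\tau,H)$ with $\tau\in[0,T]$ and $H:[0,T]\to\R^m$. Assume that the $\tau$-marginal has density at most $A$, and that $|H(t)|^2\le\beta^2/|t-\tau|+A$. Assume also that either every $H$ vanishes before its $\tau$, or every $H$ vanishes after its $\tau$.
\begin{enumerate}
\item If each $H$ is bounded, there is a functional $U$ of $Y$ with $0\le U\le\int Z(H)\,d\mu$, $\E U\ge|\mu|/2$ and $\E U^2\le C(\beta,A,T)$.
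\item Let $W$ be a Brownian motion independent of $(\tau,H)\sim\mu$. Then the law of $W+\int_0^\cdot H\,dt$ is not singular with respect to Wiener measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By time reversal, assume that $H$ vanishes before $\tau$. Choose $\epsilon>0$ with $\alpha=(\frac12+\epsilon)\beta^2<1$, and let
\[
\mathcal G=\{Z_{[\tau+r,T]}(H)\le Jr^{-\alpha}\text{ for all }0<r\le2T\}.
\]
Under $Z(H)\Q$ we have $\log Z_{[\tau+r,T]}(H)=B_w+w/2$, where $B$ is a Brownian motion and
\[
w=\int_{[\tau+r,T]}|H|^2dt\le\beta^2\log(2T/r)+AT .
\]
Since $\sup_w(B_w-\epsilon w)<\infty$ a.s., there is $J=J(\beta,A,T)$ with $\E[Z(H);\mathcal G]\ge\frac12$ for every pair. Put $U=\int Z(H)\one_{\mathcal G}\,d\mu$.

For two pairs with $d=\tau'-\tau>0$, use the bound in $\mathcal G$ at $r=2d$:
\[
\E[Z(H)\one_{\mathcal G}Z(H')]\le J(2d)^{-\alpha}\,\E[Z_{[\tau,\tau+2d]}(H)Z(H')]=J(2d)^{-\alpha}\exp\int_{[\tau',\tau'+d]}H\cdot H'\,dt .
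\]
The last integral is at most $\int_0^d(\beta^2/d+A)^{1/2}(\beta^2/s+A)^{1/2}ds\le C$. Hence $\E U^2\le C\iint|\tau-\tau'|^{-\alpha}d\tau\,d\tau'\le C$.

(ii) Apply (i) to $H^\delta=H\one_{\{|t-\tau|>\delta\}}$. The law of $W+\int H^\delta dt$ has density $\int Z(H^\delta)\,d\mu\ge U_\delta$, and it converges weakly to the law of $W+\int H\,dt$ as $\delta\to0$. The limit dominates $U\Q$, where $U$ is a weak $L^2$ limit point of $U_\delta$. Since $\E U\ge|\mu|/2$, it is not singular.
\end{proof}

\begin{corollary}\label{cor:thick}
Let $b\in\R^m$ with $|b|^2<2$. Almost every Brownian path has a time $s\in(0,T)$ at which $\Gamma(s+r,r)/v(r)\to b$ as $r\to0$.
\end{corollary}

\begin{proof}
Let $\tau$ be uniform on $(0,T)$ and put $H(t)=b\,k(t-\tau)\one_{\{t>\tau\}}$. By the strong law for Brownian motion, $W+\int H\,dt$ a.s.\ has the property at $s=\tau$. The set of paths with such a time is analytic, hence measurable for the completed Wiener measure. By Lemma \ref{lem:hide}(ii) it has positive measure.

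The property depends only on the increments just after $s$, and it is invariant under Brownian scaling. The probability that an open interval contains such a time is therefore the same for all intervals. Disjoint intervals give independent events, so this probability is $1$.
\end{proof}

\end{document}
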